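# Pareto Optimal and Strategy Proof Mechanisms for Identical Capacitated Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic mechanisms for locating identical capacitated facilities on the line. For $2k$ agents and two facilities of capacity $k$, Walsh states that InnerPoint is the only anonymous, Pareto optimal and strategy proof mechanism. We show that, with anonymity understood up to the relabelling of agents, this fails for every $k\ge2$. We then find all the mechanisms with these three properties. They form an infinite family in which facilities may be placed at reflections of the reports. We also prove a uniqueness theorem that does not assume anonymity: InnerPoint is the only Pareto optimal and strategy proof mechanism for this setting that always serves co-located agents at the same place. Finally, we settle existence for any number of identical facilities and any amount of spare capacity. With $m\ge2$ facilities of capacity $c\ge2$ and $n\le mc$ agents, an anonymous, Pareto optimal and strategy proof mechanism exists iff $n\le m+(c-1)(\lceil m/3\rceil+1)$.

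## Introduction

When facilities have limited capacity, a mechanism must decide both where they go and whom they serve. Aziz et al. (2020) introduced mechanism design for this problem on the line. For two facilities that each hold half of the agents, they proposed the InnerPoint mechanism, which opens the facilities at the two middle reports. The main theorem of Walsh (2020, Theorem 4) says that no other mechanism for this setting is anonymous, Pareto optimal and strategy proof. The conference version (Walsh 2022) retains this statement and adds mechanisms for two facilities with spare capacity. Both versions give impossibility results for three or more facilities. Auricchio, Wang and Zhang (2024) unified several of the mechanisms for two facilities. They also gave strategy proof mechanisms with bounded approximation ratios for any number of identical facilities with no spare capacity, without requiring Pareto optimality.

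Our contribution is to replace the uniqueness theorem by a complete characterization, and to determine for which numbers of agents and identical facilities the three axioms are compatible. In the setting of the uniqueness theorem there are in fact infinitely many mechanisms, and we describe them all (Theorem 1). InnerPoint becomes unique if co-located agents must be served at the same place, and anonymity is then unnecessary (Theorem 2). For $m\ge2$ facilities of capacity $c\ge2$, the axioms are compatible exactly when the spare capacity is at least $(c-1)(\lfloor 2m/3\rfloor-1)$ (Theorems 4 and 5). When $m$ and $c$ are large, only about a third of the capacity can therefore be filled.

We borrow several ideas. Reflecting a facility in a report appears in the ExtendedEndPoint mechanism of Aziz et al. (2020) and in the propagating mechanisms of Auricchio, Wang and Zhang (2024). Our menus are the option sets of Barberà and Peleg (1990), used for facility location by Fotakis and Tzamos (2014). Our max-min formula follows Moulin (1980) and Border and Jordan (1983). The mechanism for spare capacity starts from fixed ranks, as in Sui, Boutilier and Sandholm (2013), and hands out surplus facilities from the left, as in the $j$Left$k$Right mechanisms discussed by Walsh (2020).

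## Formal Background

There are $n$ agents on the real line and $m$ facilities, each of capacity $c$, where $n\le mc$. A *solution* locates the facilities and assigns each agent to one of them within the capacity limits. An agent's *cost* is her distance to her assigned facility. A *mechanism* is a deterministic map from reported locations to solutions. We write $x_1\le\dots\le x_n$ for the sorted reports.

A mechanism is *strategy proof* if no agent can lower her cost by misreporting. It is *Pareto optimal* if, whatever the reports, no solution lowers some cost from the one returned without raising another. It is *anonymous* if permuting the reports does not change the multiset of pairs (report, location of the serving facility). It gives *equal treatment* if co-located agents always have equal cost. It is *non-separating* if co-located agents are always served at the same location.

This notion of anonymity allows ties to be broken by name. The same is true in Walsh (2020), which counts as anonymous the mechanisms that fill facilities at the two endpoints from left to right. A stricter notion would require the serving locations to be permuted exactly as the reports are. That implies non-separation, so Theorem 2 covers it.

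Fix the reports of all agents but one. Her *menu* is the set of locations at which she is served as her report varies.

**Proposition 1.** *In a strategy proof mechanism, menus are closed and each agent is served at a point of her menu nearest to her report. If the mechanism is also anonymous, a menu depends only on the multiset of the other reports. In particular, the mechanism then gives equal treatment.*

**Proof:** Strategy proofness says that the cost at $t$ is the distance from $t$ to the menu $M$. If $t$ is in the closure of $M$, this cost is zero, so $t\in M$. Under anonymity, the multiset of other reports determines the cost at every $t$ outside this multiset. By continuity it determines the cost at every $t$, and hence $M$. ◇

To *reshuffle* is to redistribute agents among facilities at the same location. This changes no cost, so it preserves Pareto optimality.

**Proposition 2.** *A Pareto optimal solution has the following properties.*

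*(a) Each non-empty facility lies weakly between the leftmost and rightmost agents that it serves.*

*(b) If at least $c$ agents at $p$ all have cost $d>0$, then some are served at $p-d$ and some at $p+d$.*

*(c) If some agent has positive cost, no facility is empty.*

**Proof:** If (a) fails, move the facility towards its agents. If (b) fails, reshuffle $c$ of the agents onto one facility, contradicting (a). If (c) fails, give the empty facility to an agent with positive cost. ◇

## A Single Uncapacitated Facility

We need two facts about a single facility on a half-line. The second is a variant of a result of Border and Jordan (1983). For a vector $u$, let $u\wedge s$ be the vector with entries $\min(u_i,s)$.

**Proposition 3.** *Let $f$ be defined on $(0,\infty)^N$ or on $[0,\infty)^N$, with $0\le f(u)\le\max u$. Suppose that*
$$|u_i-f(u)|\le|u_i-f(u')| \tag{1}$$
*whenever $u$ and $u'$ differ only in entry $i$, $f(u)\le2u_i$ and $f(u')\le2u'_i$. Then $f(u\wedge s)=\min(s,f(u))$ for all $s>0$.*

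**Proof:** Let $U=\max u$. The claim is trivial for $s\ge U$. For $0<s\le U$ put $h(s)=f(u\wedge s)$, so $h(s)\le s$.

Take $s<s'\le\min(2s,U)$ with no entry of $u$ strictly between $s$ and $s'$. Pass from $u\wedge s$ to $u\wedge s'$ by raising entries from $s$ to $s'$ one at a time. Throughout, $f\le s'\le2s$, so (1) applies to each step in both directions. Chaining the inequalities gives
$$s-h(s)\le|s-h(s')|,\qquad s'-h(s')\le s'-h(s).$$
Thus $h$ is nondecreasing, and $s-h(s)$ is 1-Lipschitz. Also $h(s')=h(s)$ whenever $h(s')\le s$ for such a pair. So $h$ is continuous, and locally constant wherever $h(s)<s$.

If $h(s)<s$, it follows that $h$ is constant on $[s,U]$, so $h(s)=f(u)$. If $h(s)=s$, monotonicity gives $f(u)\ge s$. ◇

**Proposition 4.** *Let $f$ be defined on $[0,\infty)^N$, with $0\le f(u)\le\max u$, and let (1) hold whenever $u$ and $u'$ differ only in entry $i$. Then, as a function of any one entry, $f$ is the nearest-point map onto a closed interval.*

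**Proof:** As in Proposition 1, $t\mapsto f(t,u_{-i})$ picks a nearest point of its closed range. Suppose the range contains $p<q$ but nothing between them. Choose $s$ with $(p+q)/2<s<q$, and $t$ with $(p+s)/2<t<(p+q)/2$. Then $f(s,u_{-i})=q$ and $f(t,u_{-i})=p$. By Proposition 3, $f(s,u_{-i}\wedge s)=s$ and $f(t,u_{-i}\wedge s)=p$. This violates (1), since $t$ is nearer to $s$ than to $p$. ◇

## Two Capacitated Facilities

In this section $m=2$, $c=k\ge2$ and $n=2k$. We identify solutions that differ only by reshuffling, or by renaming facilities or co-located agents.

The parameters of a **Reflection** mechanism are numbers $\alpha_{ij}(b)\in[0,\infty]$, for $b\in\mathbb R$ and $1\le i,j\le k-1$, that are nondecreasing in $i$ and in $j$. Their dependence on $b$ is arbitrary. For $b\in\{x_k,x_{k+1}\}$, let
$$D(b)=\max_{1\le i,j\le k-1}\ \min\{\alpha_{ij}(b),\ b-x_i,\ x_{n+1-j}-b\}.$$
The mechanism serves the leftmost $k$ agents at $L$ and the others at $R$, where
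$$L=\min\{x_k,\ x_{k+1}-D(x_{k+1})\},\qquad R=\max\{x_{k+1},\ x_k+D(x_k)\}.$$
Note that $x_1\le L\le x_k$ and $x_{k+1}\le R\le x_n$. InnerPoint is the case in which all parameters are zero.

**Example 1.** If all parameters are infinite, then
$$L=\operatorname{median}(x_1,\,x_k,\,2x_{k+1}-x_n),\qquad R=\operatorname{median}(x_{k+1},\,x_n,\,2x_k-x_1).$$
For agents at $0,2,3,5$, this opens facilities at $1$ and $4$. InnerPoint opens them at $2$ and $3$.

The example shows where the induction in Walsh (2020) breaks down. That argument fixes the leftmost agent and treats the rest as a smaller Pareto optimal problem. However, the fixed agent's cost still counts. Without the agent at $0$, the facility at $1$ would not be Pareto optimal.

The main difficulty in the characterization is that Pareto optimality alone does not force the leftmost $k$ agents to share a facility. We begin with profiles in which the two middle reports coincide.

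**Proposition 5.** *Consider a Pareto optimal and strategy proof mechanism that is anonymous or non-separating. If $x_k=x_{k+1}=b$, then the facilities are at $b-d$ and $b+d$ for some $d\ge0$. Agents left of $b$ are served at $b-d$, and agents right of $b$ at $b+d$. Both points are in the menu of every agent at $b$.*

**Proof:** Take $b=0$. Suppose $p$ agents are negative and $q$ are positive, so $p,q\le k-1$. We use induction on $p+q$.

Moving a non-zero agent to $0$ gives a profile covered by the induction hypothesis. Her menu therefore contains two points $\pm d'$ and nothing strictly between them. Hence, in every profile with these values of $p$ and $q$, negative agents are served at locations $\le0$ and positive agents at locations $\ge0$.

Both facilities are full. So a facility away from $0$ serves an agent at $0$. If both facilities were negative, they would coincide by equal treatment. We could then reshuffle $k$ non-negative agents onto one of them, contradicting Proposition 2(a). Similarly they are not both positive. So the facilities are at $-\lambda\le0$ and $\rho\ge0$, and $\lambda=\rho$ if both numbers are positive.

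We show that $\lambda>0$ implies $\rho>0$. The converse is symmetric. A facility at $0$ would serve no agent at $0$, by equal treatment, so we may assume $p,q\ge1$. Let the negative agents be at $-u_i$ and the positive agents at $v_j$. Regard $\lambda$ and $\rho$ as functions of $(u,v)\in(0,\infty)^p\times(0,\infty)^q$.

A negative agent with $\lambda\le2u_i$ is served at $-\lambda$. Otherwise she is served at $0$ and $\lambda>0$, and swapping her with an agent at $0$ who is served at $-\lambda$ is a Pareto improvement. Also $\lambda\le\max u$ by Proposition 2(a). So Proposition 3 applies to $\lambda(\cdot,v)$, and symmetrically to $\rho(u,\cdot)$:
$$\lambda(u\wedge s,v)=\min(s,\lambda(u,v)),\qquad \rho(u,v\wedge s)=\min(s,\rho(u,v)). \tag{2}$$
If $0<\lambda\le\min u$, all negative agents are served at $-\lambda$, so the other facility serves an agent at $0$. With the symmetric statement, this gives
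$$\lambda=\rho\quad\text{whenever}\quad 0<\lambda\le\min u\ \text{ or }\ 0<\rho\le\min v. \tag{3}$$

Now suppose $\lambda(u,v)>0$. Choose $0<\epsilon<s$, with $s$ smaller than $\lambda(u,v)$ and every entry of $u$ and $v$. Write $\mathbf s$ and $\boldsymbol\epsilon$ for constant vectors. Applying (2) and (3) alternately, we get
$$\lambda(\mathbf s,v)=s,\quad \rho(\mathbf s,v)=s,\quad \rho(\mathbf s,\boldsymbol\epsilon)=\epsilon,\quad \lambda(\mathbf s,\boldsymbol\epsilon)=\epsilon.$$
By (2), $\min(s,\lambda(u,\boldsymbol\epsilon))=\epsilon$, so $\lambda(u,\boldsymbol\epsilon)=\epsilon$. By (3), $\rho(u,\boldsymbol\epsilon)=\epsilon$. By (2), $\rho(u,v)\ge\epsilon>0$.

Thus $\lambda=\rho=d$, and the agents are served as claimed. If $d=0$, the claim about menus is immediate. If $d>0$, each of $\pm d$ serves an agent at $0$. The mechanism then separates these agents, so it is anonymous, and they have the same menu by Proposition 1. ◇

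**Theorem 1.** *For $2k$ agents and two facilities of capacity $k\ge2$, the anonymous, Pareto optimal and strategy proof mechanisms are exactly the Reflection mechanisms. Different parameters give different mechanisms.*

**Proof:** We first check the three properties for a Reflection mechanism. Anonymity is clear.

For strategy proofness, fix all reports but one and let $b$ be their median. Let $d$ be the value of $D(b)$ when the remaining agent reports $b$. She is then served at $b-d$ or $b+d$. If she reports $b-t$ with $t>0$, then $x_{k+1}=b$ and she is served at $b-\max\{b-x_k,D(b)\}$. This maximum is built from $t$ and non-negative constants using only max and min, and it equals $d$ at $t=0$. It is therefore the point nearest to $t$ in a fixed interval with left end $d$. Reports to the right of $b$ are symmetric, with the same $d$. So she is always served at a nearest point of a fixed set $[b-d',b-d]\cup[b+d,b+d'']$, and cannot gain by misreporting.

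For Pareto optimality, suppose a solution with facilities at $L'\le R'$ makes nobody worse off. The extreme agents force $L'\le L$ and $R'\ge R$. Let $z=(L+R)/2$.

- If $x_k<z$, none of the leftmost $k$ agents can use $R'$, so the partition is unchanged. The agents at $x_k$ and $x_{k+1}$ then force $L'=L$ and $R'=R$. The case $x_{k+1}>z$ is symmetric.
- Otherwise $x_k=x_{k+1}=z$. A facility outside $[L,R]$ could serve only agents strictly on its side of $z$, of whom there are fewer than $k$. So $L'=L$ and $R'=R$, and every agent already used a nearest facility.

In both cases nobody gains.

Conversely, take any mechanism with the three properties. We proceed in three steps.

*Step 1: the partition.* We claim that the leftmost $k$ agents share a facility. If $x_k=x_{k+1}$, this follows from Proposition 5. Suppose $x_k<x_{k+1}$. Moving one of the leftmost $k$ agents to $x_{k+1}$ makes the middle reports coincide. By Proposition 5, her menu contains two points symmetric about $x_{k+1}$ and nothing between them. So she is served at a location $\le x_{k+1}$. Likewise each of the rightmost $k$ agents is served at a location $\ge x_k$.

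If one facility serves agents from both halves, then both do, and both lie in $[x_k,x_{k+1}]$. The InnerPoint solution is then a Pareto improvement. This proves the claim. By Proposition 2(a), the facilities are at some $L\in[x_1,x_k]$ and $R\in[x_{k+1},x_n]$.

*Step 2: reduction to equal middle reports.* Fix the rightmost $k$ agents and put $b=x_{k+1}$. Let the others report $b-u_i$, where $u\in[0,\infty)^k$, and put $F(u)=b-L$. Each of these agents has cost $|u_i-F(u)|$ and has $L$ in her menu. (When $u_i=0$, this is Proposition 5.) So Proposition 4 applies to $F$.

Let $u_k=\min u$, and let $d=F(u_{-k},0)$. As a function of its last entry, $F$ is the nearest-point map onto an interval with left end $d$. Since $F(u)\ge u_k$, we have $F(u)=\max(u_k,d)$. That is,
$$L=\min\{x_k,\ x_{k+1}-d\}, \tag{4}$$
where $d$ is the number given by Proposition 5 after the agent at $x_k$ is moved to $x_{k+1}$. A symmetric formula holds for $R$.

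*Step 3: the formula for $d$.* Fix two agents at $b$. Let the others report $b-u_i$ and $b+v_j$, where $u,v\in[0,\infty)^{k-1}$, and write $d(u,v)$ for the number in Proposition 5. An agent whose entry is $w$ has cost $|w-d(u,v)|$, and both $b\pm d(u,v)$ are in her menu if $w=0$. Also $d(u,v)\le\min(\max u,\max v)$. So Propositions 3 and 4 apply to $d$, as a function of all $2k-2$ entries. By anonymity, $d$ is symmetric in the entries of $u$, and in those of $v$.

Let $d_{ij}(s)$ be the value of $d$ when $i$ entries of $u$ and $j$ entries of $v$ equal $s$ and the rest are zero. It is zero if $i=0$ or $j=0$. Otherwise put $\alpha_{ij}(b)=\sup_s d_{ij}(s)$. By Proposition 3, $d_{ij}(s)=\min(s,\alpha_{ij}(b))$. By Proposition 4, $d$ is nondecreasing, so $\alpha_{ij}(b)$ is nondecreasing in $i$ and $j$.

Fix $s>0$, and suppose exactly $i$ entries of $u$ and $j$ entries of $v$ are at least $s$. Whether a nearest-point map onto an interval has value at least $s$ depends only on whether its argument is at least $s$. Changing one entry at a time, we see that $d(u,v)\ge s$ iff $d_{ij}(s)\ge s$. This holds iff $i,j\ge1$ and $\alpha_{ij}(b)\ge s$, which is also the condition for $D(b)\ge s$. Hence $d=D(b)$, and (4) and its mirror image show that we have a Reflection mechanism.

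Finally, any Reflection mechanism has $d_{ij}(s)=\min(s,\alpha_{ij}(b))$, so it determines its parameters. ◇

Every Reflection mechanism other than InnerPoint sometimes sends two co-located agents equal distances in opposite directions. Forbidding this restores uniqueness, even among mechanisms that may depend on the names of the agents.

**Theorem 2.** *For $2k$ agents and two facilities of capacity $k\ge2$, InnerPoint is the only Pareto optimal, strategy proof and non-separating mechanism.*

**Proof:** InnerPoint is non-separating, and has the other two properties by Theorem 1. Conversely, Steps 1 and 2 above use anonymity only through Proposition 5, so they hold for non-separating mechanisms too. In Proposition 5, $d>0$ would separate the agents at $b$. So $d=0$, and (4) gives $L=x_k$. Symmetrically, $R=x_{k+1}$. ◇

## Welfare Bounds

The whole family shares the guarantees that Aziz et al. (2020) proved for InnerPoint.

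**Theorem 3.** *For $2k$ agents and two facilities of capacity $k\ge2$, every anonymous, Pareto optimal and strategy proof mechanism $2$-approximates the optimal maximum cost and $(k-1)$-approximates the optimal total cost.*

**Proof:** For either objective, some optimal solution assigns the leftmost $k$ agents to one facility (Aziz et al. 2020, Lemma 1). If one half of the agents spans an interval of length $w$, its optimal maximum and total costs are at least $w/2$ and $w$. By Theorem 1, its facility lies in this interval. Each of its agents then has cost at most $w$, and its two extreme agents have cost $w$ in total. ◇

No deterministic, anonymous and strategy proof mechanism improves either ratio (Auricchio, Wang and Zhang 2024, Theorems 5 and 7).

## Spare Capacity

We now allow any $m\ge2$, $c\ge2$ and $n\le mc$. The threshold for existence is
$$N(m,c)=m+(c-1)\big(\lceil m/3\rceil+1\big).$$

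### Existence

**Theorem 4.** *If $m,c\ge2$ and $n\le N(m,c)$, there is an anonymous, Pareto optimal and strategy proof mechanism.*

**Proof:** If $n\le m$, give every agent her own facility. Otherwise let
$$J=\{0,m\}\cup\{j:\ 2\le j\le m-2,\ j\equiv2\pmod 3\}.$$
This set has $\lceil m/3\rceil+1$ elements. Fix integers $e_0,\dots,e_m\in[0,c-1]$ that sum to $n-m$ and vanish outside $J$. Mark the $m$ ranks $t_j=j+e_0+\dots+e_{j-1}$, for $1\le j\le m$.

The distinct values among the $x_{t_j}$ are the *anchors*. The open intervals into which they cut the line are the *cells*. Each cell contains at most $c-1$ agents. The *guard* of an anchor in an adjacent non-empty cell is the report in that cell nearest to the anchor.

Consider an anchor with $g$ agents, of whom $\mu$ have marked ranks. Let its adjacent cells hold $\ell$ and $r$ agents, and put $f=\lceil g/c\rceil$. The total $\ell+g+r$ is at most $\mu$ plus the sum of $\mu+1$ consecutive numbers $e_j$. As $J$ has no consecutive elements,
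$$\ell+g+r\le\mu+(c-1)(\lfloor\mu/2\rfloor+1). \tag{5}$$
Select a smallest set of the anchor's guards such that its own agents, together with those in its unguarded adjacent cells, number at most $fc$. Break ties to the left.

The right side of (5) is $\mu c$ for $\mu\le2$, and at most $(\mu-1)c+1$ for $\mu\ge3$. Thus $f\le\mu$, and no guard is selected if $f=\mu$. At most one is selected if $f=\mu-1$ and $\mu\ge3$. So $f$ plus the number of selected guards is at most $\mu$, except when
$$\mu=2,\qquad g\le c,\qquad \ell+g>c,\qquad g+r>c.$$
Call such an anchor *critical*. Both its cells are non-empty, so it corresponds to two elements of $J$ that differ by $2$. One of these is $0$ or $m$. Hence a critical anchor is the first or last anchor. Call its unbounded adjacent cell *outer* (the left one if both are unbounded) and the other *inner*.

To *open* a location is to put a facility there if it has none. The mechanism has four steps.

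1. Put two facilities at each critical anchor. At each other anchor, put $f$ facilities and open the selected guards.
2. For each critical anchor in turn, from the left, open its inner guard if an unused facility remains.
3. To *release* a critical anchor is to move one of its two facilities to its outer guard. Release a largest set of critical anchors for which every agent can still be assigned to a nearest facility. Break ties to the left.
4. While an unused facility and an unopened report remain, open the leftmost such report. Put any facilities left over at the first anchor.

Step 1 uses at most $m$ facilities, and leaves enough capacity to assign everyone to a nearest facility. The later steps preserve this, since a facility inside a cell is nearest only for agents in that cell. We return such an assignment, chosen by a rule that depends only on the sorted reports. So the mechanism is anonymous. Note that if an unused facility remains after Step 2, every inner guard is open, and Step 3 releases every critical anchor.

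*Pareto optimality.* We may assume that some cost is positive. Then all facilities are used, and each facility location with $g$ agents has exactly $\lceil g/c\rceil$ facilities, apart from one extra at each unreleased critical anchor. Agents at these locations have cost zero. A Pareto improvement can therefore relocate only the extra facilities. It must relocate some, since everyone uses a nearest facility.

Suppose an unreleased anchor $p$ has its outer cell on the left. Step 4 then did nothing, so this cell has no facility. The $\ell+g>c$ agents at or to the left of $p$ need facilities at or to the left of $p$. So one extra facility stays at $p$ or moves into the outer cell. The same holds symmetrically at the other end.

An extra facility moved into an outer cell can serve only agents of that cell, as any other agent would be worse off. The improving assignment of the remaining agents then shows that the anchors which lost a facility could have been released as well. This contradicts the choice in Step 3.

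*Strategy proofness.* An agent with positive cost lies at a point $x$ in a cell $C$. Suppose she reports $z\ge q$, where $q=x_{t_j}$ is the right end of $C$. The new report of rank $t_j$ lies in $[q,z]$ and receives a facility. She is served at a facility nearest to $z$, hence at or to the right of $q$, and does not gain. Reports to the left of $C$ are symmetric.

Suppose she reports within $C$. The anchors and all the numbers $\mu,g,\ell,r$ are unchanged. In the truthful run, $x$ is never opened. So if that run opens a guard of $C$ for each of its ends, there are other agents of $C$ on both sides of $x$, and the two guards are distinct in both runs. It follows that Steps 1 and 2 open guards for the same anchors in the same cells, and use the same number of facilities, in both runs.

If $C$ is an outer cell of a critical anchor, Step 3 does not depend on positions within $C$. Otherwise Step 3 puts nothing in $C$. If Step 4 has any facilities to place, all critical anchors are released in both runs. So the same number $h$ of facilities reaches $C$ in Step 4 in both runs.

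Let $(a,b)$ be the largest open interval around $x$ with no facility in the truthful run. Each guard opened in $C$ in that run is another agent's report, and the misreport can only move it towards its anchor. The $h$ locations of $C$ opened in Step 4 of that run are other agents' reports, all at most $a$. They remain available in the other run, so its $h$ choices are also at most $a$. No facility appears in $(a,b)$, and she does not gain. ◇

For example, a mechanism exists for seven agents and three facilities of capacity three. This is among the cases excluded by Theorem 8 of Walsh (2020), so that statement also needs amending.

### Impossibility

The matching impossibility needs only equal treatment, which is implied by anonymity for strategy proof mechanisms.

**Theorem 5.** *If $m,c\ge2$ and $N(m,c)<n\le mc$, no Pareto optimal and strategy proof mechanism gives equal treatment.*

**Proof:** Suppose such a mechanism exists. We fix reports from right to left, in such a way that the fixed agents are guaranteed cost zero.

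A *tail* is a set of agents with fixed reports, the leftmost at some $o>0$, with two properties. First, the number of its agents at $o$ is not a multiple of $c$. Second, all its agents have cost zero whenever the other, *free*, agents report in $[0,o)$. Let $n'$ be the number of free agents. Let $m'$ be $m$ minus the sum of $\lceil g/c\rceil$ over the tail's locations, where $g$ is the number of tail agents at the location. Clearly $m'\ge0$. We prove that every tail satisfies
$$n'\le B(m'):=m'+(c-1)\lceil(m'+2)/3\rceil. \tag{6}$$
This suffices. By Proposition 2(a) and (b), $c+1$ agents at $o=1$ form a tail. It has $m'=m-2$ and $n'=n-c-1$, so (6) gives $n\le N(m,c)$.

Two facts hold while the free agents are in $[0,o)$.

**(A)** *If some cost is positive, exactly $m'$ facilities lie in $[0,o)$.* Reshuffle so that the tail uses as few facilities as possible. The other $m'$ are non-empty and serve only free agents, so Proposition 2(a) applies.

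**(B)** *If at least $c$ agents at $p<o/2$ have cost $d>0$, then $d\le p$, and a free agent at or to the right of $p+d$ is served at $p+d$.* This follows from Proposition 2(a) and (b).

Take a tail that violates (6), with $m'$ as small as possible.

Suppose $m'\le2$. As $B(0)=c-1$, $B(1)=c$ and $B(2)=2c$, we have $n'\ge c$ and $n'>m'c$. Put all free agents at $0$. By (B) they have cost zero, which takes more than $m'$ facilities.

Suppose next that $m'\ge3$ and $n'\ge(m'-1)c+2$. Put $c+1$ free agents at $o/3$ and the rest at $0$. By (B) all have cost zero, which takes at least $2+(m'-1)$ facilities.

Both cases are impossible, so $m'\ge3$ and $c+2\le n'\le(m'-1)c+1$. We will extend the tail by $c+2$ agents who use three facilities. Since $B(m')-B(m'-3)=c+2$, this contradicts minimality.

Choose the unit of length so that $o=10K$, where $K=4c+3$. Divide the free agents into a group $G$ of $c$ agents, one *rover*, and at most $(m'-2)c$ *remote* agents. We need two more facts.

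**(C)** *If the rover is at $t\in[0,o)$ and the other free agents are in $[0,K]$, then those others are served in $[0,o)$, and the rover has cost at most $o-t$.* Assume some cost is positive. By (A) and $n'<m'c$, a facility in $[0,o)$ has a vacancy. Agents in $[0,K]$ prefer it to every location $\ge o$, which proves the first part. The facilities at $o$ have a place not taken by the tail. It is therefore vacant or held by the rover, which proves the second.

**(D)** *Suppose the remote agents are in $[0,1]$, some cost is positive, and at most two facilities serve the rover or members of $G$. Then all remote agents are served in $[0,2]$.* By (A), at least $m'-2$ facilities serve only remote agents, and these lie in $[0,1]$. If a remote agent were served beyond $2$, one of them would have a vacancy, and she would prefer it.

*The rover has cost zero at $9K$.* Fix the remote agents anywhere in $[0,1]$, and put $G$ at $K$. The rover's menu contains $K$ by (B). It contains $o$ by (C), letting $t$ tend to $o$. Suppose it omits $9K$, and let $p<9K<q$ be the neighbouring menu points. If $q<o$, a report just below $q$ is served at $q$, to the right of all free agents. This contradicts Proposition 2(a). So $q=o$.

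Put the rover at $t=(p+o-1)/2$. She is served at $p<t$. Reshuffle so that members of $G$ served at the same location share a facility. If $G$ had cost zero, it would fill one facility. By (D), the rover would then be alone at hers, contradicting Proposition 2(a).

So $G$ has cost $d>0$, and is served at $K-d$ and $K+d$. By Proposition 2(a), its facility at $K+d$ serves the rover, and its facility at $K-d$ serves a remote agent. By (D), $K-d\le2$. Hence
$$d\ge K-2,\qquad p=K+d\ge2K-2. \tag{7}$$

Keep the rover at $t$. By (C), wherever the members of $G$ are in $[0,K]$, she is served at a location at least $2t-o=p-1\ge2K-3$. So if $G$ is at $K-2$, it has cost zero by (B). Starting there, move its members to $K$ one at a time. After $j$ moves, let $\gamma_j$ be the cost of the members at $K-2$, and $\delta_j$ the cost of those at $K$. Then $\gamma_0=0$, and strategy proofness gives $\delta_{j+1}\le\gamma_j+2$.

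We claim that $\gamma_j\le\delta_j+2$ for $1\le j<c$. Inductively, $\delta_j\le4j-2<K-3$. The members at $K$ are thus served in $(3,2K-3)$, where the rover is not served. By Proposition 2(a), they are all served at $y=K-\delta_j$. Reshuffle them onto one facility.

Suppose $\gamma_j>\delta_j+2$. The members at $K-2$ then strictly prefer $y$ to their own facilities. So the facility just chosen is full, and it serves a remote agent. If a member at $K-2$ were served to the left of $y$, swapping her with this remote agent would benefit both. These members are therefore all served at $K-2+\gamma_j$. This lies beyond $K$ and, by (C), before $o$. By Proposition 2(a), they all share the rover's facility. Now (D) applies, and contradicts the remote agent being served at $y>3$.

The claim gives $\delta_c\le4c-2<K-2$. But $\delta_c=d$, contrary to (7). So the rover has cost zero at $9K$, whenever $G$ is at $K$ and the remote agents are in $[0,1]$.

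*Extending the tail.* Fix the rover at $9K$ and $G$ at $K$. While the remote agents are in $[0,K]$, (C) shows that the rover is served at a location $\ge8K$. By (B), all agents at $K$ then have cost zero.

Pick one remote agent, and fix the others anywhere in $[0,1)$. Her menu contains $K$. Suppose it omits $1$, and let $q\le K$ be its first point above $1$. If she reports just below $q$, she is served at $q$. Reshuffle so that $G$ fills one facility. Her facility then serves only remote agents, all to the left of $q$, contradicting Proposition 2(a). So she has cost zero at $1$.

Adding this agent at $1$, the group $G$ at $K$ and the rover at $9K$ gives a tail with parameters $m'-3$ and $n'-c-2$. It violates (6), which is the required contradiction. ◇

Since $N(m,c)<mc$ for $m\ge3$, Theorem 5 includes the impossibility for three or more facilities with no spare capacity (Walsh 2020, Theorem 5). The earlier proof relied on the uniqueness of InnerPoint, and ours does not.

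## Conclusions

For two identical facilities of capacity at least two and no spare capacity, the anonymous, Pareto optimal and strategy proof mechanisms are the Reflection mechanisms. InnerPoint is singled out by never separating co-located agents, with or without anonymity. For $m\ge2$ identical facilities of capacity $c\ge2$, the three axioms can be met exactly when there are at most $m+(c-1)(\lceil m/3\rceil+1)$ agents.

Several questions remain. With spare capacity, we have decided existence but have not described all the mechanisms, nor studied their approximation ratios. We have also not considered facilities of unequal capacity, randomized mechanisms, or spaces other than the line.
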